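# Nonparametric Estimation of Expected Shortfall at Vanishing Levels: The Exact Range of Normal Inference under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The sample and kernel estimators of the expected shortfall are known to be asymptotically normal for geometrically α-mixing losses at a fixed tail probability $p$. We determine how far this extends when $p\to0$ and $np\to\infty$. The mixing bound is summable. The tail has a hazard rate comparable to the reciprocal mean excess, and its excesses have a bounded coefficient of variation. A Lindeberg-type condition is then necessary and sufficient for the central limit theorem to hold for every stationary process with the given marginal and mixing rate. For regular mixing bounds, and marginals known up to a bounded density ratio, we also find the exact boundary for studentized normal inference with *any* estimator whose standard error is within a constant factor of the sample estimator's. The sample estimator attains it. Under geometric mixing both conditions reduce to $np/(\log n\,\log\log n)^2\to\infty$ for normal losses, and to $np/(\log n)^{2(d-1)/(d-2)}\to\infty$ for Student losses with $d>2$ degrees of freedom.

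**KEYWORDS:** expected shortfall, kernel estimator, Lindeberg condition, strong mixing, value at risk

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be the losses, or negative log returns, of an asset over $n$ periods. Suppose that they come from a strictly stationary process with continuous marginal distribution $F$. At tail probability $p$, the value at risk and the expected shortfall (ES) are

$$\nu_p=\inf\{y:F(y)\ge1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p)=p^{-1}\int_0^p\nu_u\,du. \tag{1}$$

Chen (2008) compared the average of the largest losses with the kernel estimator of Scaillet (2004). He assumed a fixed $p$, geometric α-mixing, more than two moments, and smooth marginal and bivariate distributions. He linearized the sample estimator with remainder $o_p(n^{-3/4+\kappa})$, for any $\kappa>0$, and showed that the two estimators have the same normal limit.

The fixed-level theory has since advanced. Zwingmann and Holzmann (2016) removed the density assumption for independent data. Dedecker and Merlevède (2022) treated a large class of stationary sequences, and Bartl and Eckstein (2024) obtained optimal finite-sample bounds for independent data.

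In applications $np$ is much smaller than $n$, so it is natural to let $p\to0$. This regime has been studied for tail array sums by Rootzén, Leadbetter and de Haan (1998), for quantiles by Drees (2003), and for expectiles and marginal ES by Davison, Padoan and Stupfler (2023). Recent work on the ES includes Daouia, Stupfler and Usseglio-Carleve (2025) and Daouia, Hachem and Stupfler (2026). Results for dependent data in this regime typically give sufficient conditions, in which mixing is supplemented by assumptions on the clustering of exceedances or by high-level assumptions on their sums.

This paper extends Chen's theorems to vanishing levels with no assumption on the dependence other than a mixing rate. Under the tail conditions of Section 3, we find the exact range of levels for which his central limit theorem holds throughout the mixing class. We also extend his conclusion that smoothing does not help. In the sense of Theorem 3, no estimator permits normal inference further into the tail than the sample estimator does.

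Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates the boundary for common loss distributions. Proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $k_n$ be an integer in $[np,np+1]$, and let $Y_{(1)}\le\dots\le Y_{(n)}$ be the order statistics. The sample estimators are

$$\hat\nu_p=Y_{(n-k_n+1)},\qquad \hat\mu_p=k_n^{-1}\sum_{i=1}^{k_n}Y_{(n-i+1)}. \tag{2}$$

For a probability density $K$ and a bandwidth $h>0$, put $G_h(y)=\int_{y/h}^\infty K(z)\,dz$. Let $\hat\nu_{p,h}$ solve $n^{-1}\sum_tG_h(\hat\nu_{p,h}-Y_t)=p$. The kernel estimator is

$$\hat\mu_{p,h}=(np)^{-1}\sum_{t=1}^nY_t\,G_h(\hat\nu_{p,h}-Y_t). \tag{3}$$

For a standard error we use the classical method of batching; see, for example, Ibragimov and Müller (2010). Compute (2), at the same $p$, on each of $B\ge2$ consecutive blocks of length $\lfloor n/B\rfloor$. If the results are $\hat\mu^{(1)},\dots,\hat\mu^{(B)}$, with average $\bar\mu$, set

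$$\hat s_{n,B}^2=\frac1{B(B-1)}\sum_{b=1}^B(\hat\mu^{(b)}-\bar\mu)^2. \tag{4}$$

If (4) vanishes, it is replaced by one.

## 3. MAIN RESULTS

The mixing coefficient $\alpha(k)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(Y_t:t\le0)$ and $E'\in\sigma(Y_t:t\ge k)$. Write $e_u=\mu_u-\nu_u$ for the mean excess, and

$$\sigma_0^2(p;n)=n^{-1}\operatorname{Var}\Big\{\sum_{t=1}^n(Y_t-\nu_p)_+\Big\}.$$

We use the following conditions.

**(i)** $\alpha(k)\le Aa_k$ for some $A\ge1$, where $1=a_0\ge a_1\ge\dots\ge0$ and $\sum_ka_k<\infty$.

**(ii)** $F$ is continuous, $E(Y_t)_+^2<\infty$, and one of the following holds.

- **(a)** $p\in(0,1)$ is fixed, $F$ has a positive derivative at $\nu_p$, and $\liminf_n\sigma_0(p;n)>0$.
- **(b)** $p=p_n\to0$ and $np\to\infty$. Near zero, $u\mapsto\nu_u$ is locally absolutely continuous and, for some $c,C>0$,
$$c\,e_u\le-u\nu_u'\le Ce_u,\qquad E(Y_t-\nu_u)_+^2\le Cue_u^2.$$

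**(iii)** $K$ has a finite second moment, and has compact support in case (b). The bandwidth, which may depend on the data, lies in $(0,h_n]$, where $h_n=o\{e_p(np)^{-1/4}\}$ is nonrandom.

When $F$ has a positive density, $-u\nu'_u$ is the reciprocal hazard rate at $\nu_u$. Case (b) requires neither a domain of attraction nor a lower bound on $\sigma_0$.

Define

$$x_n=\sqrt{np},\qquad q(u)=\frac{(\nu_u-\nu_p)_+}{e_p},\qquad N_n(u)=\#\{0\le k<n:a_k>u\},$$

and $D_n=p^{-1}\int_0^pN_n(u)\,du$. Informally, $N_n(u)$ is the length of time for which the mixing bound allows a loss of size $\nu_u$ to persist. Thus $N_nq$ is the total standardized excess of such a cluster. Our two conditions require that, for every $\varepsilon>0$,

$$L_{1,n}(\varepsilon)=\frac{x_n}{p}\int_0^pq\,I(N_nq>\varepsilon x_n)\,du\to0, \tag{L1}$$

$$L_{2,n}(\varepsilon)=\frac1p\int_0^pN_nq^2\,I(N_nq>\varepsilon x_n)\,du\to0. \tag{L2}$$

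Both depend only on $F$, $\{a_k\}$ and $\{p_n\}$. Since $L_{1,n}(\varepsilon)\le L_{2,n}(\varepsilon)/\varepsilon$, (L2) implies (L1).

**Theorem 1.** *Assume (i)–(iii) and (L2). Then $D_n=o(x_n)$, $\liminf_n\sigma_0^2(p;n)/(pe_p^2)>0$, and*

$$\hat\mu_p-\mu_p=\frac1{np}\sum_{t=1}^n\{(Y_t-\nu_p)_+-pe_p\}+O_p\Big(\frac{e_pD_n}{np}\Big), \tag{5}$$

$$\sup_{0<h\le h_n}|\hat\mu_{p,h}-\hat\mu_p|=O_p\Big(\frac{e_pD_n}{np}+\frac{h_n^2}{e_p}\Big). \tag{6}$$

*Moreover, for $T_n=\hat\mu_p$ and for $T_n=\hat\mu_{p,h}$,*

$$\sqrt n\,p\,\sigma_0^{-1}(p;n)\,(T_n-\mu_p)\xrightarrow{d}N(0,1). \tag{7}$$

For fixed $p$, dominated convergence gives (L2) whenever $\sum_k\int_0^{a_k}q^2<\infty$. This is the condition of Doukhan, Massart and Rio (1994), and it follows from geometric mixing and more than two moments. Theorem 1 therefore contains Chen's two central limit theorems, with remainder $O_p(n^{-1})$ in (5) and no lower bound on $h$. Its main novelty is case (b), where it has an exact converse.

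**Theorem 2.** *Let $\{a_k\}$ be as in (i), and assume (ii)(b) and (iii). If (L2) fails, there is a stationary process with marginal $F$ and $\alpha(k)\le6a_k$ for which (7) fails for both estimators.*

Theorem 2 leaves open whether another estimator, or another standardization, could go further. To answer this we must let the marginal vary. Let $\mathcal P_A$ consist of the stationary processes with $\alpha(k)\le Aa_k$ whose marginal $\tilde F$ satisfies $A^{-1}\le d\tilde F/dF\le A$. Put $\mathcal P=\bigcup_{A\ge1}\mathcal P_A$.

Let $T_n$ and $\hat s_n>0$ be statistics of $Y_1,\dots,Y_n$. They may use knowledge of $F$, $\{a_k\}$ and $\{p_n\}$. Call the pair *valid* if

- **(V1)** $(T_n-\mu_p)/\hat s_n\xrightarrow{d}N(0,1)$ for every process in $\mathcal P$;
- **(V2)** there is one constant $C_0$ such that $P\{\hat s_n\le C_0\sigma_0(p;n)/(p\sqrt n)\}\to1$ for every process in $\mathcal P$ that is $m$-dependent for some $m$.

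Here $\mu_p$ and $\sigma_0$ are those of the process in question. Requirement (V2) rules out obtaining (V1) by adding a large normal noise to the estimator. No uniformity of convergence is required.

**Theorem 3.** *Assume (ii)(b) and (iii). Let $\{a_k\}$ be as in (i), with $\sum_{j\ge k}a_j\le Cka_k$ for all $k\ge1$. Then a valid pair exists if and only if (L1) holds.*

*Under (L1), there is a sequence $B_n\to\infty$ for which $(\hat\mu_p,\hat s_{n,B_n})$ and $(\hat\mu_{p,h},\hat s_{n,B_n})$ are valid. For fixed $B$, the corresponding studentized errors converge in distribution to Student's $t_{B-1}$ for every process in $\mathcal P$.*

**Remark 1.** Condition (L2) is an α-mixing counterpart of Janson's (2021) Lindeberg condition for $m$-dependent arrays. Rio's (1995) theorem for α-mixing arrays has a factor of the form $\min(1,N_nq/x_n)$ in place of the indicator. For uniform losses under geometric mixing, that form requires $np/(\log n)^4\to\infty$, whereas the exact boundary is $(\log n)^2$. For partial sums of a fixed function, converses related to Theorem 2 are due to Doukhan, Massart and Rio (1994) and Bradley (1997).

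**Remark 2.** The converses concern the whole mixing class, which includes processes with tied losses. A particular process, such as an independent one, may satisfy (7) beyond the boundary. The sequence $B_n$ comes from a diagonal argument, so the Student limit is the explicit form of Theorem 3.

## 4. THE BOUNDARY FOR COMMON LOSS DISTRIBUTIONS

**Corollary.** *Let $p\to0$ and $np\to\infty$. Suppose that $F$ is continuous, $\nu_u$ is locally absolutely continuous near zero, and $-u\nu_u'$ is regularly varying at zero with index $-\gamma$, where $\gamma<1/2$. Suppose also that either*

- *$a_k=\rho^k$ with $0<\rho<1$, and $\ell_n=\log n$; or*
- *$a_k=(1+k)^{-b}$ with $b(1-2\gamma_+)>1$, and $\ell_n=n^{1/(b+1)}$.*

*Then $F$ and $\{a_k\}$ satisfy the assumptions of Theorem 3, and each of (L1) and (L2) is equivalent to*

$$\ell_n\{1+q(\ell_n/n)\}=o(\sqrt{np}). \tag{8}$$

*For the distributions in Table 1, (8) is equivalent to $np/t_n\to\infty$.*

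**Table 1.** The critical number $t_n$ of exceedances.

| Loss distribution | $t_n$ | Under geometric mixing |
|---|---|---|
| Uniform, beta | $\ell_n^2$ | $(\log n)^2$ |
| Normal, exponential, logistic | $(\ell_n\log\ell_n)^2$ | $(\log n\,\log\log n)^2$ |
| Pareto or Student, tail index $d>2$ | $\ell_n^{2(d-1)/(d-2)}$ | $(\log n)^{2(d-1)/(d-2)}$ |

For example, take Student losses with three degrees of freedom and geometric mixing. If $np/(\log n)^4\to\infty$, both estimators satisfy (7). Otherwise no valid pair exists.

## APPENDIX: PROOFS

Write $x=x_n$, and let $c,C$ denote positive constants that do not depend on $n$. We begin with three facts.

First, (ii) gives an $\eta\in(0,1/2]$ such that, for large $n$,

$$c|u-p|\le p\,|\nu_u-\nu_p|/e_p\le C|u-p|\qquad\text{for }|u-p|\le\eta p. \tag{A.1}$$

In case (a) this follows from $F'(\nu_p)>0$. In case (b), the identity $e_u'=-e_u/u-\nu'_u$ gives $|ue_u'|\le Ce_u$. Hence $e_u\asymp e_p$ whenever $u\asymp p$, and (A.1) holds with $\eta=1/2$. In particular, $q(p/2)\ge c$ in case (b).

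Second, (L1) and (L2) are stable under rescaling. If $N_n$ and $q$ are replaced by functions bounded by $N_n(u/C)$ and $Cq(u/C)$, with $C\ge1$, then

$$L_{i,n}(\varepsilon)\ \text{ is replaced by at most }\ C^3L_{i,n}(\varepsilon/C). \tag{A.2}$$

Replacing $a_k$ by $\min(1,Aa_k)$ changes $N_n(u)$ to $N_n(u/A)$ and multiplies $D_n$ by at most $A$. It also preserves the tail-sum assumption of Theorem 3. We may thus assume $\alpha(k)\le a_k$ when proving sufficiency.

Third, Rio's (1993) inequality gives $|\operatorname{Cov}(\xi,\xi')|\le4\int_0^\alpha Q_\xi Q_{\xi'}$. Here $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$, and $Q_\xi$ is the upper quantile function of $|\xi|$. So if a stationary sequence $\xi_t$ has mixing coefficients at most $a_k$, then

$$\operatorname{Var}\Big(\sum_{t\le m}\xi_t\Big)\le8m\int_0^1N_nQ_\xi^2\qquad(m\le n). \tag{A.3}$$

Lemmas 1–3 concern a *tail array*. For each $n$, this is a stationary sequence $W_t\ge0$ with mixing coefficients at most $a_k$. Its right-continuous upper quantile function $q$ is square integrable, vanishes on $[p,1)$, and satisfies $p/2\le\int q\le p$. The main example is $W_t=(Y_t-\nu_p)_+/e_p$. Put

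$$S_m=\sum_{t=1}^m(W_t-EW_t),\qquad s_m^2=\operatorname{Var}S_m,\qquad v_m=\max_{k\le m}s_k^2.$$

For $y>0$ let $u_y=\inf\{u:N_n(u)q(u)\le y\}\le p$, so that $\{N_nq>y\}=(0,u_y)$. Put $r=N_n(u_y)$, $M=q(u_y)$ and $H(y)=\int_0^{u_y}q$, using right limits if $u_y=0$. Monotonicity and right-continuity give

$$rM\le y,\qquad a_k\le u_y\ \ (r\le k<n),\qquad u_yM\le H(y),\qquad E(W_t-M)_+\le H(y). \tag{A.4}$$

The first lemma shows that dependence cannot cancel the variance of rare excesses.

**Lemma 1.** *There are $c,p_0>0$, depending only on $\{a_k\}$, such that $s_n^2\ge cnp$ whenever $p\le p_0$ and $np\ge1$.*

*Proof.* Let $Z(m,\theta)=\sup_{0\le s\le\theta}\{1-E\cos(sS_m)\}$. Since $1-\cos2y\le4(1-\cos y)$,

$$Z(m,\theta/2)\ge Z(m,\theta)/4. \tag{A.5}$$

We claim that, for $0<y,\theta\le1$ and $m'\in\{2m,2m+1\}$,

$$Z(m,\theta)\ge y\quad\Longrightarrow\quad Z(m',\theta)\ge2y-y^2-C\sqrt{p\theta}. \tag{A.6}$$

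By continuity there is an $s\le\theta$ with $E\cos(sS_m)=1-y$. Let $g=\lceil(p\theta)^{-1/2}\rceil$ and $S'=S_{2m+g}-S_{m+g}$. The difference $S_{m'}-S_m-S'$ has at most $2g$ terms, each with mean absolute value at most $2p$. The addition formula for the cosine and the covariance inequality give

$$E\cos(sS_{m'})\le(1-y)^2-\{E\sin(sS_m)\}^2+8a_g+4gp\theta.$$

Since $a_g\le C/g$, this proves (A.6).

Take $p_0\le1/4$. Choose $J$ with $1/(4p)<2^{-J}n\le1/(2p)$, and set $m_j=\lfloor2^{j-J}n\rfloor$. With probability at least $1/2$, all of $W_1,\dots,W_{m_0}$ vanish. In that case $-S_{m_0}=m_0EW_1\in[1/16,1/2]$. Hence

$$Z(m_0,1)\ge\kappa:=\{1-\cos(1/16)\}/2.$$

Put $\theta_j=2^{-\lceil3j/5\rceil}$ and $y_j=\kappa2^j\theta_j^2$, so that $\kappa2^{-j/5}/4\le y_j\le\kappa2^{-j/5}$. Define

$$c_j=1-\sum_{i=1}^j\Big(\frac{y_i}4+\frac{C\sqrt{p\theta_i}}{y_i}\Big).$$

The first terms sum to less than $1/4$, and the second terms are $O(\sqrt p\,2^{-i/10})$. So $c_j\ge1/2$ for all $j$ if $p_0$ is small.

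If $Z(m_j,\theta_j)\ge c_jy_j$, then $Z(m_j,\theta_{j+1})\ge c_jy_{j+1}/2$ by (A.5), because $\theta_{j+1}$ is $\theta_j$ or $\theta_j/2$. Then (A.6) gives $Z(m_{j+1},\theta_{j+1})\ge c_{j+1}y_{j+1}$. By induction,

$$\theta_J^2s_n^2/2\ge Z(n,\theta_J)\ge\kappa2^J\theta_J^2/2.$$

Therefore $s_n^2\ge2\kappa np$. □

The next lemma combines the first-passage argument of Ottaviani and Hoffmann-Jørgensen (1974) with the truncation used in Rio's (2017, Chapter 6) Fuk–Nagaev inequality.

**Lemma 2.** *For $m\le n$ and $y>0$,*

$$P(|S_m|>9y)\le4v_m^2y^{-4}+8mH(y)/y.$$

*Proof.* Put $\pi=v_m/y^2$ and $\beta=2mH(y)/y$. We may assume $\pi\le1/2$. Let $\xi_t=(W_t-M)_+$ and $\Omega=\{\sum_{t\le m}(\xi_t+E\xi_t)\le y\}$. By (A.4), $P(\Omega^c)\le\beta$.

Let $g=\lfloor y/M\rfloor\ge r$, with $g=\infty$ if $M=0$. On $\Omega$, every sum of at most $g$ consecutive terms of $S_m$ is at most $gM+y\le2y$ in absolute value. This settles the case $g\ge m$. If $g<m$, then (A.4) and $g\ge y/(2M)$ give $ma_g/g\le\beta$.

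For $1\le i\le m/g$, let $E_i$ be the event that $i$ is the first index with $|S_{ig}|>4y$. Let $E_i'=\{|S_m-S_{\min(ig+g,m)}|>y\}$. Put $E=\bigcup_iE_i$ and $E'=\bigcup_i(E_i\cap E_i')$. Mixing and Chebyshev's inequality give

$$P(E')\le\pi P(E)+\beta.$$

On $\Omega\setminus E$ we have $|S_m|\le6y$. On $(\Omega\cap E_i)\setminus E_i'$ we have $4y<|S_{ig}|\le6y$ and $|S_m-S_{ig}|\le3y$, so $y<|S_m|\le9y$. It follows that $P(E)\le\pi+P(E')+\beta$, and hence $P(E)\le2\pi+4\beta$. Finally,

$$P(|S_m|>9y)\le P(E')+\beta\le2\pi^2+4\beta.\qquad\square$$

**Lemma 3.** *Suppose that $np\to\infty$, $s_n^2\ge cnp$, and the tail array satisfies (L2). Then $D_n=o(x)$,*

$$\max_{k\le n}|s_k^2/s_n^2-k/n|\to0, \tag{A.7}$$

*and $S_n/s_n\xrightarrow{d}N(0,1)$. For fixed $B$ and $m=\lfloor n/B\rfloor$, the variables $\sqrt B(S_{bm}-S_{(b-1)m})/s_n$, $1\le b\le B$, converge jointly to independent standard normal variables.*

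*Proof.* Choose $\varepsilon_n\to0$ with $L_{2,n}(\varepsilon_n)\to0$, and use (A.4) with $y=\varepsilon_nx$. Then $\int_0^{u_y}N_nq^2=o(p)$, and the Cauchy–Schwarz inequality gives $H(y)=o(p)$. Since $p/2\le H(y)+pM$, eventually $M\ge1/3$. Consequently

$$r=o(x),\qquad D_n\le r+9L_{2,n}(\varepsilon_n)=o(x).$$

For $k\le r$, split $W_t$ into $\min(W_t,M)$ and $(W_t-M)_+$. By (A.3),

$$s_k\le rM+\Big(8n\int_0^{u_y}N_nq^2\Big)^{1/2}=o(x).$$

Let $\gamma_j=\operatorname{Cov}(W_0,W_j)$ and $\tau=\gamma_0+2\sum_{1\le j<r}\gamma_j$. For $r\le k\le n$,

$$s_k^2=s_r^2+(k-r)\tau+2\sum_{r\le j<k}(k-j)\gamma_j.$$

By (A.4) and the covariance inequality, $\sum_{r\le j<n}|\gamma_j|\le4\int_0^{u_y}N_nq^2=o(p)$. Thus $s_k^2=(k-r)_+\tau+o(s_n^2)$ uniformly in $k\le n$. As $r=o(n)$, (A.7) follows.

Fix $B$ and let $Z=S_m/s_n$. By (A.7), deleting the last $\lfloor\sqrt n\rfloor$ terms of each block, and the last $n-Bm$ terms of the sample, changes the sums by $o_p(s_n)$. By mixing, the joint characteristic function of the standardized block sums therefore factorizes up to $o(1)$. In particular,

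$$Ee^{i\theta S_n/s_n}=(Ee^{i\theta Z})^B+o(1).$$

For $\zeta>0$, integrating Lemma 2 gives

$$
\begin{aligned}
E(Z^2-81\zeta^2)_+&=162\int_\zeta^\infty wP(|S_m|>9ws_n)\,dw\\
&\le\frac{Cv_m^2}{\zeta^2s_n^4}+\frac{Cm}{s_n^2}\int_0^p N_nq^2I(N_nq>\zeta s_n)\le\frac C{\zeta^2B^2}+o(1).
\end{aligned}
$$

Now $\min(Z^2,|Z|^3)\le18\zeta Z^2+2(Z^2-81\zeta^2)_+$ and $EZ^2\to1/B$. Taking $\zeta=B^{-1/3}$ and applying Taylor's formula, we obtain

$$\limsup_n|Ee^{i\theta Z}-1+\theta^2/(2B)|\le C_\theta B^{-4/3}.$$

For $B\ge\theta^2$ this yields

$$\limsup_n\big|Ee^{i\theta S_n/s_n}-\{1-\theta^2/(2B)\}^B\big|\le C_\theta B^{-1/3}.$$

Letting $B\to\infty$ proves the central limit theorem.

The hypotheses also hold with $m$ in place of $n$, because $N_m\le N_n$ and $s_m^2\sim s_n^2/B$. So each block sum is asymptotically normal, and the factorization gives the joint limit. □

Let $\Lambda(u)=\sum_{t\le n}I(Y_t>\nu_u)$.

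**Lemma 4.** *Assume (A.1), (iii) and $np\to\infty$. Suppose that $\operatorname{Var}\Lambda(u)\le CnpD$ for $|u-p|\le\eta p$, where $1\le D=o(np)$. Then (5) and (6) hold with $D$ in place of $D_n$. The process may vary with $n$ if the constants do not.*

*Proof.* Put $\delta=\sqrt{D/(np)}$ and fix $T>0$. If $\hat\nu_p>\nu_{p(1-T\delta)}$, then $\Lambda\{p(1-T\delta)\}\ge np$. If $\hat\nu_p<\nu_{p(1+T\delta)}$, then $\Lambda\{p(1+T\delta)\}\le np$. By Chebyshev's inequality, each event has probability at most $C/T^2$ for large $n$. So (A.1) gives

$$\hat\nu_p-\nu_p=O_p(e_p\delta).$$

Following Rockafellar and Uryasev (2002), consider the convex function

$$\Psi(y)=y+(np)^{-1}\sum_t(Y_t-y)_+.$$

It is minimized at $\hat\nu_p$. Denote the minimum by $\tilde\mu$. Since $1-\Lambda(p)/(np)=O_p(\delta)$ is a subgradient at $\nu_p$,

$$0\le\Psi(\nu_p)-\tilde\mu\le|1-\Lambda(p)/(np)|\,|\hat\nu_p-\nu_p|=O_p(e_p\delta^2).$$

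Also $\tilde\mu-\hat\mu_p=(1-np/k_n)(\tilde\mu-\hat\nu_p)$. This is $O_p\{e_p/(np)\}$, because $0\le\tilde\mu-\hat\nu_p\le\Psi(\nu_p)-\hat\nu_p=O_p(e_p)$ by Markov's inequality. As $\Psi(\nu_p)-\mu_p$ is the leading term of (5), this proves (5).

Choose weights $w_t\in[0,1]$ with sum $np$, equal to one if $Y_t>\hat\nu_p$ and to zero if $Y_t<\hat\nu_p$. Then $\tilde\mu=(np)^{-1}\sum_t w_tY_t$. Put

$$d_t(z)=w_t-I(Y_t+hz>\hat\nu_{p,h}),\qquad\langle\phi\rangle=(np)^{-1}\sum_t\int\phi_t(z)K(z)\,dz.$$

We have $\langle d\rangle=0$, $(Y_t-\hat\nu_p)d_t\ge0$ and $(Y_t+hz-\hat\nu_{p,h})d_t\le0$. Hence $\Delta=\tilde\mu-\hat\mu_{p,h}=\langle Yd\rangle$ satisfies

$$\Delta=\langle|Y-\hat\nu_p|\,|d|\rangle\qquad\text{and}\qquad\Delta\le\langle h|z|\,|d|\rangle.$$

Writing $\Delta=2\Delta-\Delta$ and using $|d|\le1$, we obtain, for all $h\le h_n$,

$$0\le\Delta\le\big\langle(2h_n|z|+Te_p\delta-|Y-\nu_p|)_+\big\rangle\quad\text{on }\{|\hat\nu_p-\nu_p|\le Te_p\delta\}. \tag{A.8}$$

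By (A.1), $P(|Y_t-\nu_p|<y)\le Cpy/e_p$ for $y\le ce_p$, and for all $y$ if $p$ is fixed. In the same range, $E(y-|Y_t-\nu_p|)_+\le Cpy^2/e_p$. By (iii), the upper bound in (A.8) thus has expectation at most $C(h_n^2/e_p+T^2e_p\delta^2)$ for large $n$. This proves (6). □

**Proof of Theorem 1.** Take $W_t=(Y_t-\nu_p)_+/e_p$, so that $s_n^2=n\sigma_0^2(p;n)/e_p^2$. We have $s_n^2\ge cnp$ by assumption in case (a), and by Lemma 1 in case (b). Lemma 3 gives $D_n=o(x)$ and $S_n/s_n\xrightarrow{d}N(0,1)$. By (A.3), $\operatorname{Var}\Lambda(u)\le16npD_n$ for $u\le2p$. Lemma 4 now gives (5) and (6). Their remainders are $o_p(e_p/x)$, and (7) follows. □

**Construction for the converses.** Suppose that (L$i$) fails, with $i=1$ or $2$. There are $\varepsilon>0$, $\delta\in(0,1/8]$ and an infinite set $\mathcal N$ of sample sizes on which $L_{i,n}(\varepsilon)\ge2\delta$, $x\ge1$ and $p<1/4$.

The sets $\{N_nq>\varepsilon x\}$ and $\{q\ge1/2\}$ are intervals with left endpoint zero, so their intersection is one of them. Also $\int qI(q\ge1/2)\ge p/2$. Hence for each $n\in\mathcal N$ there is a compact interval $J_n\subset(0,p)$ on which $N_nq>\varepsilon x$ and $q\ge1/2$, and for which

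$$\int_{J_n}q=\delta p/x\quad(i=1),\qquad\int_{J_n}N_nq^2=\delta p\quad(i=2). \tag{A.9}$$

We shall select $n_1<n_2<\cdots$ in $\mathcal N$ with $2p_{n_{j+1}}<\min J_{n_j}$. Call the disjoint intervals $J_{n_j}$ *windows*. Set $\ell(u)=N_{n_j}(u)$ on $J_{n_j}$, and $\ell(u)=1$ outside the windows. For $k\ge1$, the set $\{\ell>k\}$ is contained in $(0,a_k)$.

A point $(s,u)\in\mathbb Z\times(0,1)$ has *mark* $u$, and *covers* the times $s\le t<s+\ell(u)$. The processes built from these points below are of the moving-maximum type of de Haan (1984).

**Lemma 5.** *Consider a Poisson process on $\mathbb Z\times(0,1)$ with intensity $\omega(u)\,du/\ell(u)$ at each $s$, where $\omega\le2$ on the windows. Let $\{V_t\}$ be an i.i.d. sequence independent of it. If $Y_t$ is a fixed function of $V_t$ and of the marks of the points covering $t$, then $\{Y_t\}$ is stationary and $\alpha(k)\le6a_k$.*

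*Proof.* Stationarity follows from shift invariance. The expected number of points covering both $0$ and $k$ is $\int(\ell-k)_+\,\omega/\ell\le2a_k$. Deleting these points makes $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ independent. It changes each of the three probabilities in the definition of $\alpha(k)$ by at most $2a_k$. □

**Proof of Theorem 2.** Use the construction with $i=2$. Let $n_j$ grow so fast that, at $n=n_j$,

$$n\int_0^{p_{n_{j+1}}}(1+q^2)\,du\le p. \tag{A.10}$$

Take $\omega(u)=1/(1-u)$, and denote the intensity measure by $\lambda$. Let $U_t$ be the smallest mark of a point covering $t$. Then $P(U_t>v)=\exp(-\int_0^v\omega)=1-v$. Thus $Y_t=\nu_{U_t}$ has marginal $F$, and $\alpha(k)\le6a_k$ by Lemma 5.

From now on $n=n_j$. The earlier windows lie above $2p$. Apply (ii)(b) outside the windows, (A.9) on $J_n$, and (A.10) on the later windows. This gives

$$\int_0^{2p}\min(\ell,n)(1+q^2)\,du\le Cp.$$

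Let $b(s,u)$ be the number of times in $\{1,\dots,n\}$ that $(s,u)$ covers. Since $b\le\min(\ell,n)$ and $\sum_sb(s,u)=n\ell(u)$,

$$\int b^2(1+q^2)I(u\le2p)\,d\lambda\le Cnp. \tag{A.11}$$

We use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18). It states that a square-integrable functional $R$ has variance at most $\int E(\nabla_{s,u}R)^2\,d\lambda$, where $\nabla_{s,u}R$ is the change caused by adding the point $(s,u)$.

Since $|\nabla_{s,u}\Lambda(v)|\le b\,I(u<v)$, (A.11) gives $\operatorname{Var}\Lambda(v)\le Cnp$ for $v\le2p$. Put $W_t=q(U_t)$. By Lemma 4 with $D=1$, both estimators satisfy

$$np\,(T_n-\mu_p)/e_p=S_n+o_p(x). \tag{A.12}$$

Let $S^*$ be the centered sum of $b(s,u)q(u)$ over all points of the Poisson process. Its variance is $s_*^2=\int b^2q^2\,d\lambda\le Cnp$. For $u\in J_n$ we have $\ell(u)\le n$, so at least $n$ values of $s$ have $b(s,u)\ge\ell(u)/2$. Therefore

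$$\int b^2q^2I(bq\ge\varepsilon x/2)\,d\lambda\ge\frac n4\int_{J_n}\ell q^2=\frac{\delta np}4. \tag{A.13}$$

In particular, $s_*\asymp x$.

Adding $(s,u)$ changes $S^*-S_n$ by the sum of $\min\{q(u),W_t\}$ over the covered times in $\{1,\dots,n\}$. Since $P(W_t>0)=p$, this change has $L^2$ norm at most $bq\sqrt p$. The Poincaré inequality gives $E(S^*-S_n)^2\le ps_*^2$, so $s_n/s_*\to1$. By (A.12), the left side of (7) equals $S^*/s_*+o_p(1)$.

Finally,

$$-\log|Ee^{iS^*/s_*}|=\int\{1-\cos(bq/s_*)\}\,d\lambda.$$

The ratio $(1-\cos y)/y^2$ is at most $1/2$, and is bounded away from $1/2$ when $y$ is bounded away from zero. By (A.13), the last integral is at most $1/2-c$. So $S^*/s_*$ does not converge to $N(0,1)$ along $n_j$. □

**Proof of Theorem 3.** *Sufficiency.* Assume (L1). Fix $A$, and take any sequence of processes in $\mathcal P_A$, one for each $n$.

Each has quantiles $\tilde\nu_u=\nu_{\varphi(u)}$, where $\varphi$ is an increasing bijection of $[0,1]$ with slopes in $[A^{-1},A]$. By (ii)(b), its mean excess satisfies $\tilde e_p\asymp e_{\varphi(p)}\asymp e_p$, and (A.1) holds with constants uniform over $\mathcal P_A$. For $u<p$,

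$$\tilde q(u)\le C(\nu_{u/A}-\nu_{Ap})/e_p\le C\{1+q(u/A)\}\le Cq\{u/(2A)\},$$

where the last step uses $q(p/2)\ge c$. By (A.2), the sequence inherits (L1). We drop the tildes and absorb $A$ into $a_k$.

Let $W_t=(Y_t-\nu_p)_+/e_p$. Choose $\varepsilon_n\to0$ with $L_{1,n}(\varepsilon_n)\to0$, and use (A.4) with $y=\varepsilon_nx$. Then $H(y)=o(p/x)$, so $W_t'=\min(W_t,M)$ is a tail array for large $n$. Its centered sums $S_k'$ satisfy

$$\max_{k\le n}E|S_k-S_k'|\le2nH(y)=o(x). \tag{A.14}$$

The tail-sum assumption and (A.4) give

$$\int_0^{u_y}N_n\le ru_y+\sum_{r\le k<n}a_k\le Cru_y.$$

Hence $\int_0^{u_y}N_nM^2\le CyH(y)=o(p)$, so $W_t'$ satisfies (L2). Lemmas 1 and 3 apply to it. In particular $D_n=o(x)$. By (A.3), Lemma 4 then linearizes the full-sample and the batch estimators with error $o_p(e_p/x)$.

We normalize by the first absolute moment, as in Merlevède and Peligrad (2000), and put

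$$\tau_n=(\pi/2)^{1/2}\,e_p\,E|S_n|/(np).$$

The variables $S_n'/\operatorname{sd}(S_n')$ are asymptotically standard normal and bounded in $L^2$. With (A.14), this gives $\tau_n\sim e_p\operatorname{sd}(S'_n)/(np)$. Let $T_n$ be either estimator. For fixed $B$, Lemma 3 now gives

$$\Big(\frac{T_n-\mu_p}{\tau_n},\ \frac{\hat s_{n,B}^2}{\tau_n^2}\Big)\xrightarrow{d}\Big(\sqrt B\,\bar Z,\ \frac1{B-1}\sum_{b=1}^B(Z_b-\bar Z)^2\Big),$$

where the $Z_b$ are independent standard normal variables. This proves the Student limit.

Let $\Delta_n(B)$ be the supremum over $\mathcal P_B$ of the Kolmogorov distance between the laws of $\hat s^2_{n,B}/\tau_n^2$ and $\chi^2_{B-1}/(B-1)$. Since the sequence of processes was arbitrary, $\Delta_n(B)\to0$ for each $B$. Choose $B_n\to\infty$ so slowly that $\Delta_n(B_n)\to0$. Then $\hat s_{n,B_n}/\tau_n\to1$ in probability for every process in $\mathcal P$, which proves (V1). Since $\tau_n\le(\pi/2)^{1/2}\sigma_0(p;n)/(p\sqrt n)$, (V2) holds with $C_0=2$.

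*Necessity.* As in Bahadur and Savage (1956), we move the parameter by means of events that the sample may miss. Suppose that (L1) fails and that $(T_n,\hat s_n)$ is valid. Use the construction with $i=1$, taking $\omega=1$ on the windows and $\omega=0$ elsewhere. The $n_j$ will be chosen inductively.

Let the $V_t$ be uniform on $(0,1)$. For $0\le j\le\infty$, let $U_t^j$ be the minimum of $V_t$ and of those marks covering $t$ that lie in the first $j$ windows. Put $Y^j_t=\nu_{U_t^j}$. If $J^j$ is the union of these windows, then

$$P(U_t^j>v)=(1-v)\exp\{-|J^j\cap(0,v)|\}.$$

Thus the density of $U^j_t$ lies between $1/3$ and $2$. By Lemma 5, $Y^j\in\mathcal P_6$. For finite $j$ the process is $m$-dependent for some $m$. Its ES, $\mu_p^j$, is nondecreasing in $j$.

Suppose that $n_1,\dots,n_{j-1}$ have been chosen. For large $n$, the level $p$ lies below their windows. The excesses of $Y^{j-1}$ over its value at risk are then those of the independent sequence $\nu_{V_t}$. So $\mu_p^{j-1}=\mu_p$ and $\sigma_0^2(p;n)\le Cpe_p^2$, where $\mu_p$ and $e_p$ refer to $F$. By (V2), there is a constant $C_1$, *independent of $j$*, such that $\hat s_n\le C_1e_p/x$ with probability tending to one under $Y^{j-1}$.

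We next show that, if $n_j=n\in\mathcal N$ is large enough, then

$$\mu_p^j-\mu_p\ge\delta e_p/(8x). \tag{A.15}$$

The value at risk of $Y^j$ is $\nu_w$ for some $w\in[p-|J_n|,p]$. By (A.9), $|J_n|\le2\delta p/x$, so (A.1) gives $q(w)\le1/4$ for large $n$. The ES of any loss $Y$ is the minimum of $y+p^{-1}E(Y-y)_+$, attained at its value at risk. Hence

$$\mu_p^j-\mu_p\ge p^{-1}E\{(Y_0^j-\nu_w)_+-(Y_0^{j-1}-\nu_w)_+\}.$$

The integrand is nonnegative. Let $V$ be the smallest mark in $J_n$ of a point covering $0$, if there is one. It is independent of $U_0^{j-1}$, and has density at least $1/2$ on $J_n$. The event $U_0^{j-1}>p$ has probability at least $1/2$. When this event occurs and $V$ exists, the integrand is at least $e_p\{q(V)-q(w)\}\ge e_pq(V)/2$. The right side is therefore at least $e_p(8p)^{-1}\int_{J_n}q$, which proves (A.15).

Put $\kappa=\delta/(8C_1)$ and $\pi_0=\exp(-1-2\delta/\varepsilon)$. Let $\Phi$ be the standard normal distribution function. Since $\Phi(\kappa-z)/\Phi(-z)\to\infty$ as $z\to\infty$, we can fix $z$ with

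$$\pi_0\Phi(\kappa-z)\ge4\Phi(-z).$$

Choose $n=n_j\in\mathcal N$ so large that the windows are separated as required, $n_{j-1}p_{n_j}\le1$ if $j>1$, and (A.15) holds. By (V1) and (V2) we may also require that the event

$$E_j=\{(T_n-\mu_p)/\hat s_n\le\kappa-z,\ \ \hat s_n\le C_1e_p/x\},$$

computed from $Y^{j-1}$, has probability at least $\Phi(\kappa-z)/2$. This completes the induction.

Fix $j$ and let $n=n_j$. The expected number of points that cover some time in $\{1,\dots,n\}$ and have their mark in the $j$th or a later window is at most

$$2n\int_{J_n}\frac{du}{\ell(u)}+np_{n_{j+1}}\le\frac{2n}{\varepsilon x}\int_{J_n}q+1=\frac{2\delta}\varepsilon+1.$$

So with probability at least $\pi_0$, independently of $E_j$, there is no such point. The first $n$ observations of $Y^\infty$ and $Y^{j-1}$ then coincide. If $E_j$ also occurs, (A.15) and $\mu_p^\infty\ge\mu_p^j$ give $(T_n-\mu_p^\infty)/\hat s_n\le-z$. Thus, for the single process $Y^\infty\in\mathcal P$ and every $n=n_j$,

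$$P\{(T_n-\mu_p^\infty)/\hat s_n\le-z\}\ge\pi_0\Phi(\kappa-z)/2\ge2\Phi(-z).$$

This contradicts (V1). □

**Proof of the Corollary.** Both choices of $a_k$ are summable and satisfy the tail-sum assumption. Put $g(u)=-u\nu_u'$. Karamata's theorem gives $e_u=u^{-1}\int_0^ug\sim g(u)/(1-\gamma)$.

Let $N(u)=\#\{k\ge0:a_k>u\}$. Choose $\gamma'>\gamma_+$ and $\beta>0$ with $\beta+2\gamma'<1$, taking $\beta=1/b$ in the polynomial case. For $u\le v$ with $v$ small, Potter's bounds and the form of $a_k$ give

$$\nu_u-\nu_v\le Cg(v)(v/u)^{\gamma'},\qquad N(u)\le CN(v)(v/u)^\beta.$$

The first bound completes the verification of (ii)(b). For $v\le p/2$ we have $e_pq(v)\ge\nu_v-\nu_{2v}\ge cg(v)$. Hence $q(u)\le Cq(v)(v/u)^{\gamma'}$, and

$$\int_0^vNq^2\le CvN(v)q(v)^2. \tag{A.16}$$

Now take $v=\ell_n/n$, so that $N_n(v)=N(v)\asymp\ell_n$ for large $n$.

Suppose that (8) holds. Then $v/p\to0$ and $N_n(v)q(v)=o(x)$. By (A.16), for large $n$,

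$$L_{2,n}(\varepsilon)\le C\{\ell_nq(v)/x\}^2\to0.$$

So (L2) holds, and with it (L1).

Suppose instead that $\ell_n\{1+q(v)\}\ge cx$ along a subsequence. If $v\le p/2$, then $q(v)\ge c$, so $\ell_nq(v)\ge cx$. For small $\varepsilon$ this gives

$$L_{1,n}(\varepsilon)\ge xvq(v)/p=\ell_nq(v)/x\ge c.$$

If $v>p/2$, then $\ell_n>x^2/2$ and $N_nq\ge cx^2$ on $(0,p/2)$. In that case $L_{1,n}(\varepsilon)\ge cx$ for large $n$. So (L1) fails, and with it (L2).

It remains to verify Table 1. Both (8) and each condition in the table imply $np/\ell_n^2\to\infty$, so we may assume this. We have $q(v)\asymp g(p)^{-1}\int_v^pg(u)\,du/u$.

- For uniform and beta losses, $g(u)\asymp u^{-\gamma}$ with $\gamma<0$. Then $q(v)\asymp1$.
- For exponential and logistic losses, $g\asymp1$. Then $q(v)\asymp\log(np/\ell_n)$.
- For Pareto and Student losses, $g(u)\asymp u^{-1/d}$. Then $q(v)\asymp(np/\ell_n)^{1/d}$.

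Substitution in (8) gives the stated $t_n$. For normal losses, $g(u)\asymp\{\log(1/u)\}^{-1/2}$, so $q(v)\le C\log(np/\ell_n)$. The reverse bound holds whenever $\log(1/p)\asymp\log n$. This is the case along any subsequence with $np=O\{(\ell_n\log\ell_n)^2\}$, so the boundary is the same as for exponential losses. □
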